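# The critical discount rate and the Hölder exponents of infinite horizon value functions with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an autonomous control system of class $C^{1,1}$ in the state, with a compact control set, constrained to a compact set of positive reach that satisfies an inward pointing condition. Let $\alpha(\lambda)$ be the best Hölder exponent shared, at discount rate $\lambda$, by the value functions of all bounded running costs that are Lipschitz in state and control and measurable in time. We determine exactly which functions $\alpha$ occur. Lipschitz continuity for all such costs holds if and only if $\lambda$ exceeds the largest decay rate $\Lambda$ of an abnormal co-state. One always has $\alpha(\lambda)=\lambda/\Lambda$ for $\Lambda/2\le\lambda\le\Lambda$. Below $\Lambda/2$, the only restrictions are that $\alpha(\lambda)$ and $\lambda/\alpha(\lambda)$ be nondecreasing. Every such function is realized by one linear system in $\mathbb R^4$ and one time independent convex cost, by varying only a constraint set with $C^2$ boundary.

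*Key words and phrases.* Infinite horizon, state constraints, discount rate, abnormal extremals, Hölder continuity.

## 1. Introduction

Given a discount rate $\lambda>0$, we study the problem

$$\text{minimize}\ \int_{t_0}^\infty e^{-\lambda t}\,l(t,x(t),u(t))\,dt \tag{1}$$

among the pairs $(x,u)$ with $x(t_0)=x_0$ that satisfy

$$x'(t)=f(x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\qquad x(t)\in A\quad\text{for all }t. \tag{2}$$

Here $A\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact. Solutions of (2) are called feasible pairs, and the infimum in (1) is denoted by $V(t_0,x_0)$. The cost $l$ belongs to the class $\mathscr L$ of bounded functions on $[0,\infty)\times A\times U$ that are measurable in $t$ and Lipschitz in $(x,u)$, uniformly in $t$.

Basco, Cannarsa and Frankowska [4] obtained a normal maximum principle with sensitivity relations for such problems when $V$ is Lipschitz in the state. Under an inward pointing condition, they proved this regularity for time independent or periodic costs and large $\lambda$. For time independent costs and smaller $\lambda$, their argument gives every Hölder exponent below $\lambda/\log\beta$, where $\beta$ comes from a neighbouring feasible trajectory estimate [4, Remark 5]. This suggests a question: is the true exponent proportional to the discount rate, and if not, how can it depend on it?

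Without state constraints, the exponent $\lambda/L$ for $\lambda<L$, with $L$ a Lipschitz constant of $f(\cdot,u)$, is classical [2, Chapter III]. Harder and Peitz [8] showed that the corresponding modulus is sharp over the class of all systems with a given expansion bound. For a fixed feedback, the exponent is related to the maximal Lyapunov exponent in [17]. With state constraints, continuity goes back to Soner [15], and Hölder and Lipschitz estimates to [9, 11]. Large discount results for nonautonomous data are given in [3, 5], and conditions of controllability type for unconstrained problems in [10]. To our knowledge, neither the exact threshold of a general constrained system nor the possible dependence of the exponent on $\lambda$ has been determined.

To describe our results, let $\alpha(\lambda)$ be the supremum of the $\gamma\in[0,1]$ such that

$$\sup_{t\ge0}\ \sup_{x\ne y\in A}\ e^{\lambda t}\,\frac{|V(t,x)-V(t,y)|}{|x-y|^\gamma}<\infty\qquad\text{for every }l\in\mathscr L. \tag{3}$$

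We call $\alpha$ the *Hölder profile* of $(f,U,A)$. Let $\Lambda\geq 0$ be the largest exponential decay rate of an abnormal co-state of (2), state constraint multiplier included (Definition 3.1). Under hypothesis (H) of Section 2, we prove that (3) holds with $\gamma=1$ if and only if $\lambda>\Lambda$. We also prove that, with the convention $\lambda/0=\infty$,

- **(P1)** $\alpha(\lambda)$ and $\lambda/\alpha(\lambda)$ are nondecreasing on $(0,\infty)$;
- **(P2)** $\alpha(\lambda)=\min\{1,\lambda/\Lambda\}$ for all $\lambda\ge\Lambda/2$.

Thus a single value $\alpha(\lambda)\in(1/2,1)$ determines the Lipschitz threshold, which is $\lambda/\alpha(\lambda)$.

Conversely, every function with values in $(0,1]$ satisfying (P1) and (P2) for some $\Lambda\ge0$ is a Hölder profile (Theorem 5.1). It is realized by the linear system

$$x_1'=x_2,\qquad (x_2,x_3,x_4)'=u\in[-1,1]^3,$$

and is attained at all discount rates by the cost $|x_2|+|u|$. Without the state constraint this problem has a Lipschitz value function for every $\lambda>0$, so the whole profile is produced by the shape of $A$.

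Our regularity estimates apply in particular to time independent and periodic costs. For a general system, their optimality is proved with time dependent costs, and we do not claim that time independent costs always have the same threshold. They do for all the systems of Section 5.

The proofs rest on three ideas.

1. We reverse the order of [4], bounding co-states first and deducing regularity from these bounds. The passage from the absence of abnormal multipliers to Lipschitz estimates through Ekeland's principle is familiar in variational analysis [12]. The bounds are made independent of the horizon by a translation argument of the kind used for exponential dichotomies [14].
2. The pairing of an abnormal co-state with the difference of two trajectories can increase only at second order. This gives (P2) and explains the number $1/2$.
3. Higher order corrections can be tuned, separately for each rate of instability, by placing flat terraces on $\partial A$.

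Section 2 contains the hypotheses and preliminary facts. Section 3 studies abnormal extremals. In Section 4 we find the critical discount rate and prove (P2). In Section 5 we compute $\Lambda$ for the double integrator and construct the constraint sets.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $d_A$ for the distance to $A$, and $N_A(x)$ for the limiting normal cone. The set of unit vectors of $N_A(x)$ is $N^1_A(x)$; it is empty when $x\in\operatorname{int}A$. The Hamiltonian is
$$H(x,q)=\max_{u\in U}\langle q,f(x,u)\rangle .$$
Positive constants $c,C$ may change from line to line.

**Hypothesis (H):**

- $A$ and $U$ are nonempty and compact;
- $f$ is differentiable in $x$, and $f$, $d_xf$ are locally Lipschitz on $\mathbb R^n\times U$;
- $A$ has positive reach: for some $c_A>0$,
$$\langle\nu,y-x\rangle\le c_A|\nu|\,|y-x|^2\qquad\forall\,x,y\in A,\ \nu\in N_A(x); \tag{4}$$
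- (IPC′) if $x\in\partial A$, $v\in f(x,U)$ and $\max_{\nu\in N^1_A(x)}\langle\nu,v\rangle\ge0$, then some $\tilde v\in\operatorname{co}f(x,U)$ satisfies $\max_{\nu\in N^1_A(x)}\langle\nu,\tilde v-v\rangle<0$.

We assume (H) in Sections 2–4. The last condition is the one used in [4]. For a domain with $C^2$ boundary, (4) is automatic and (IPC′) is Soner's condition $H(x,-\nu)>0$, with $\nu$ the outer normal. After a cutoff outside a ball containing $A$, we may suppose that $f$ and $d_xf$ are bounded and Lipschitz.

By (4), the cones $N_A(x)$ are convex and $N_A$ has closed graph. Every $\xi$ in the polar cone of $N_A(x)$ satisfies $d_A(x+r\xi)=o(r)$ as $r\downarrow0$. Moreover,

$$\nu,\nu'\in N_A^1(x),\quad v\in\operatorname{co}f(x,U),\quad\langle-\nu,v\rangle=H(x,-\nu)\quad\Longrightarrow\quad\langle\nu',v\rangle<0. \tag{5}$$

Indeed, for $v\in f(x,U)$ a failure of (5) would, by (IPC′), contradict the maximality of $v$. A maximizer in the convex hull is a convex combination of maximizers in $f(x,U)$. In particular,

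$$H(x,-\nu)>0\quad\forall\,\nu\in N_A^1(x),\qquad 0\notin\operatorname{co}N^1_A(x). \tag{6}$$

We use two known results. The first is the maximum principle for the constraint $d_A(x)\le0$, with the normals rescaled to unit length by means of (6).

**Theorem 2.1** ([16, Theorem 9.3.1]). *Let $(x,u)$ minimize $g(x(0))+\int_0^TL(t,x,u)\,dt$ among all feasible pairs on $[0,T]$. Suppose that $g$ is Lipschitz and is $C^1$ near $x(0)$, and that $L$ is locally bounded, measurable in $t$ and uniformly Lipschitz in $(x,u)$. Then there are $q^0\in\{0,1\}$, a finite measure $\mu\ge0$ and an arc $q$, not all zero, such that*
$$q(t)=q^0\nabla g(x(0))+\int_0^t\big(q^0b-d_xf(x,u)^*q\big)\,ds+\int_{[0,t]}\nu\,d\mu,\qquad q(T)=0 .$$
*Here $b(t)$ belongs to the Clarke gradient $\partial_xL(t,x(t),u(t))$ a.e., and $\nu(t)\in N_A^1(x(t))$ $\mu$-a.e. For a.e. $t$, the point $u(t)$ maximizes $\langle q(t),f(x(t),\cdot)\rangle-q^0L(t,x(t),\cdot)$ over $U$.*

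The second is the neighbouring feasible trajectory theorem [7, Theorem 3.3]. Consider a bounded Lipschitz inclusion with compact values and a closed set $\Omega$ satisfying (IPC′). Any trajectory $x$ on $[0,T]$ starting at a given point of $\Omega$ lies within uniform distance $C\max_td_\Omega(x(t))$ of a trajectory that has the same initial point and stays in $\Omega$.

A *relaxed pair* $(x,B)$ consists of a Lipschitz arc $x$ in $A$ and a measurable matrix function $B$ with
$$(x'(t),B(t))\in\operatorname{co}\{(f(x(t),u),d_xf(x(t),u)):u\in U\}\quad\text{a.e.}$$

**Lemma 2.2.** *Given a relaxed pair $(x,B)$ on $[0,T]$ and $\varepsilon>0$, there is a feasible pair $(\hat x,\hat u)$ with $\hat x(0)=x(0)$ and*
$$|\hat x(t)-x(t)|+\Big|\int_0^t\big(d_xf(\hat x,\hat u)-B\big)\,ds\Big|\le\varepsilon\qquad\forall\,t\in[0,T].$$

*Proof.* The system $(x,Y)'=(f(x,u),d_xf(x,u))$ satisfies (IPC′) on $A\times\mathbb R^{n\times n}$. Apply to it the relaxation theorem [1, Chapter 10], then the neighbouring feasible trajectory theorem, and select a measurable control. □

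By (5) and the viability theorem [1, Chapter 10], a relaxed pair starts from every point of $A$. Lemma 2.2 and concatenation then give a feasible pair on $[0,\infty)$ from every point of $A$.

For feasible pairs $\pi=(x,u)$ and $\bar\pi=(\bar x,\bar u)$, put
$$g=|x-\bar x|+|u-\bar u|,\qquad J_\lambda(\pi,\bar\pi)=\int_0^\infty e^{-\lambda t}g\,dt .$$
Since $|x'-\bar x'|\le Cg$, we have

$$|x(t)-\bar x(t)|\le|x(0)-\bar x(0)|+Ce^{\lambda t}J_\lambda,\qquad\max_{[j,j+1]}|x-\bar x|\le C\int_j^{j+1}g\,dt. \tag{7}$$

If $\lambda<\kappa$, then $J_\lambda\le e^{(\kappa-\lambda)T}J_\kappa+Ce^{-\lambda T}$ for every $T\ge0$. Taking $e^{-\kappa T}=\min\{1,J_\kappa\}$ gives

$$J_\kappa\le J_\lambda\le CJ_\kappa^{\lambda/\kappa}. \tag{8}$$

Define
$$\omega_\lambda(r)=\sup_{\bar\pi}\ \sup_{x_1\in A,\ |x_1-\bar x(0)|\le r}\ \inf\{J_\lambda(\pi,\bar\pi):x(0)=x_1\}.$$

**Lemma 2.3.** *Property (3) holds if and only if $\omega_\lambda(r)=O(r^\gamma)$. Consequently $\frac\lambda\kappa\alpha(\kappa)\le\alpha(\lambda)\le\alpha(\kappa)$ for $\lambda<\kappa$.*

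*Proof.* Sufficiency follows from the Lipschitz continuity of $l$ and the invariance of (2) under time translations.

If $\omega_\lambda(r)\ne O(r^\gamma)$, there are $\bar\pi_j$ and $y_j\in A$, with $r_j=|y_j-\bar x_j(0)|>0$, such that $J_\lambda(\pi,\bar\pi_j)\ge jr_j^\gamma$ for all $\pi$ starting at $y_j$. Choose $0=t_1<t_2<\dots\to\infty$ with
$$(\operatorname{diam}A+\operatorname{diam}U)\,e^{-\lambda(t_{j+1}-t_j)}\le\lambda r_j^\gamma .$$
For $t\in[t_j,t_{j+1})$ set $l(t,x,u)=|x-\bar x_j(t-t_j)|+|u-\bar u_j(t-t_j)|$. Then
$$e^{\lambda t_j}V(t_j,\bar x_j(0))\le r_j^\gamma,\qquad e^{\lambda t_j}V(t_j,y_j)\ge(j-1)r_j^\gamma,$$
so (3) fails. The last assertion follows from (8). □

## 3. Abnormal extremals

**Definition 3.1.** Let $\delta\ge0$ be a constant or a function of time. A *$\delta$-extremal* on $[0,T]$ or $[0,\infty)$ is a relaxed pair $(x,B)$ together with an arc $q$ such that

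$$q(t)=q(0)+\int_0^t(b-B^*q)\,ds+\int_{(0,t]}\nu\,d\mu,\qquad\langle q,x'\rangle\ge H(x,q)-\delta\quad\text{a.e.} \tag{9}$$

Here $b$ is measurable with $|b|\le\delta$, $\mu\ge0$ is a locally finite Borel measure, and $\nu$ is a Borel function with $\nu(t)\in N_A^1(x(t))$ $\mu$-a.e. An *abnormal extremal* is a $0$-extremal on $[0,\infty)$ with $q(0)\ne0$. We set
$$\Lambda=\sup\big(\{0\}\cup\{\kappa>0:\ q(t)=O(e^{-\kappa t})\text{ for some abnormal extremal}\}\big).$$

The next lemma is a quantitative form of the normality arguments based on inward pointing (see [13]). Unlike [4, Lemma 3.4], it assumes no regularity of a value function.

**Lemma 3.2.** *There is $C_0\ge1$ such that every $\delta$-extremal with constant $\delta$ satisfies*
$$\sup_{[t_1,t_2]}|q|+\mu((t_1,t_2])\le C_0\,(|q(t_2)|+\delta)\qquad\text{whenever }t_1<t_2\le t_1+1 .$$

*Proof.* Let $L\ge1$ bound $f$ and $d_xf$. Put $D=|q(t_2)|+\delta$ and $m(t)=\mu((t,t_2])$, and write
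$$q(t)=-\int_{(t,t_2]}\nu\,d\mu+R(t).$$
Gronwall's lemma gives
$$|q(t)|\le e^L(m(t)+D),\qquad|R(t)|\le D+(t_2-t_1)Le^L(m(t)+D).$$
So we need only prove $m(t_1)\le CD$.

Since $A$ is compact and $x$ is $L$-Lipschitz, we can split the interval into a bounded number of pieces and iterate. It therefore suffices to find, for each $x_*\in A$, a neighbourhood $W$ and constants $\tau,C$ such that the bound holds when $x([t_1,t_2])\subset W$ and $t_2-t_1\le\tau$. This is trivial for interior points.

Let $x_*\in\partial A$ and $N_*=N_A(x_*)$. By (5) and compactness there is $\eta\in(0,1)$ with the following property. If $|y-x_*|\le\eta$, if $p,p'$ are unit vectors within distance $\eta$ of $N_*$, and if $v\in\operatorname{co}f(y,U)$, then

$$\langle-p,v\rangle\ge H(y,-p)-\eta\quad\Longrightarrow\quad\langle p',v\rangle\le-\eta. \tag{10}$$

Put $c=\eta/L$. Choose $W\subset x_*+\eta\mathbb B$ so that the unit normals at points of $W\cap A$ lie within $c\eta/4$ of $N_*$. Pairing with one fixed $v$ as in (10) shows that $|\int_{(t,t_2]}\nu\,d\mu|\ge c\,m(t)$.

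Choose $\tau$ small and $C\ge2/(c\eta)$ large, so that $m(t)>CD$ implies $|R(t)|\le c\eta\,m(t)/4$. At such times, since $N_*$ is a convex cone,
$$|q(t)|\ge c\,m(t)/2>0,\qquad d_{N_*}(-q(t))\le\eta|q(t)|,\qquad\delta\le\eta|q(t)|.$$
Hence (10) applies at almost all of these times, with $p=-q(t)/|q(t)|$ and $v=x'(t)$.

Suppose that $m(t_1)>CD$. As $m$ is right continuous and nonincreasing, there is a first time $\bar t>t_1$ with $m(\bar t)\le CD$. Then $\mu((t_1,\bar t])>0$, so there exist $t\in(t_1,\bar t]$ and $p'\in N^1_A(x(t))$. For $t_1<s<t$, (10) and (4) give
$$\eta(t-s)\le\langle p',x(s)-x(t)\rangle\le c_AL^2(t-s)^2 .$$
This is impossible as $s\uparrow t$. □

**Lemma 3.3.** *Let $(x_k,B_k,q_k)$ be $\delta_k$-extremals on $[0,T_k]$, with constants $\delta_k\to0$ and $T_k\to\infty$. Suppose that $|q_k(0)|\ge1/2$ and $|q_k(t)|\le e^{-\kappa_kt}$, where $\kappa_k\to\kappa$. Then a subsequence of $x_k$ converges locally uniformly to the trajectory of an abnormal extremal with $|q(t)|\le e^{-\kappa t}$.*

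*Proof.* We may suppose $\mu_k(\{0\})=0$. By Lemma 3.2, the masses of $\mu_k$ and the variations of $q_k$ are locally bounded. Along a subsequence, $x_k\to x$ locally uniformly and $(x_k',B_k)\rightharpoonup^*(x',B)$, and $(x,B)$ is a relaxed pair by convexity. By Helly's theorem we may suppose that $q_k$ converges pointwise. Let $q$ be the right continuous version of its limit.

Since $N_A$ has closed graph and convex values, [16, Proposition 9.2.1] gives, along a further subsequence, $\nu_k\mu_k\rightharpoonup^*\nu\mu$ locally, with $\nu(t)\in N_A(x(t))$ $\mu$-a.e. We normalize so that $|\nu|=1$.

Both relations in (9) pass to the limit in the sense of distributions on $(0,\infty)$, because $q_k\to q$ in $L^1_{\rm loc}$. Right continuity then gives (9) with $\delta=0$. Finally, $1/2\le C_0(|q_k(t)|+\delta_k)$ on $(0,1]$, so $|q(0)|\ge1/(2C_0)$. □

For a $0$-extremal and a Lipschitz arc $\Delta$, integration by parts gives

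$$\langle q,\Delta\rangle\Big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\langle q,\Delta'-B\Delta\rangle\,dt+\int_{(t_1,t_2]}\langle\nu,\Delta\rangle\,d\mu. \tag{11}$$

**Lemma 3.4.** *(i) $\Lambda<\infty$. If $\Lambda>0$, some abnormal extremal satisfies $|q(t)|\le e^{-\Lambda t}$ for all $t\ge0$. We call it critical.*

*(ii) If an abnormal extremal satisfies $q(t)\to0$, then $H(x(t),q(t))=0$ for all $t\ge0$.*

*Proof.* (i) Lemma 3.2 gives $|q(0)|\le C_0^j|q(j)|$, so $\Lambda\le\log C_0$. Let $\Lambda>0$, and take abnormal extremals with $S_k=\sup_te^{\kappa_kt}|q_k(t)|<\infty$ and $\kappa_k\to\Lambda$. Choose $t_k$ with $e^{\kappa_kt_k}|q_k(t_k)|\ge S_k/2$. Apply Lemma 3.3 to the translated extremals with co-states $e^{\kappa_kt_k}q_k(t_k+\cdot)/S_k$.

(ii) This is the classical constancy of the Hamiltonian, which we check in our setting. Let $0<t_1<t_2$ be points of differentiability of $x$, and let $\Delta=x(\cdot+\tau)-x$ with $|\tau|$ small. Expanding $f(x(t),u)$ around $x(t+\tau)$ and taking convex combinations, we obtain, a.e. on $[t_1,t_2]$,
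$$\langle q(t),x'(t+\tau)-B(t+\tau)\Delta(t)\rangle\le H(x(t),q(t))+C\tau^2=\langle q(t),x'(t)\rangle+C\tau^2 .$$
By (4), the right side of (11) is therefore at most
$$C|\tau|\int_{t_1}^{t_2}|B(t+\tau)-B(t)|\,dt+C\tau^2=o(|\tau|).$$
Letting $\tau\to0$ from both sides gives $\langle q(t_1),x'(t_1)\rangle=\langle q(t_2),x'(t_2)\rangle$. So $H(x,q)$ is constant a.e., and everywhere by right continuity. The constant is $0$ because $q\to0$. □

## 4. The critical discount rate

**Theorem 4.1.** *Assume (H).*

*(i) If $\lambda>\Lambda$, then $\omega_\lambda(r)\le Cr$.*

*(ii) If $\Lambda>0$, then for small $r>0$,*
$$\omega_\Lambda(r)\ge c\,r|\log r|,\qquad\omega_\lambda(r)\ge c\,r^{\lambda/\Lambda}\quad\text{for }\Lambda/2\le\lambda<\Lambda .$$

*Consequently, (3) holds with $\gamma=1$ if and only if $\lambda>\Lambda$. Moreover $\alpha(\lambda)\ge\min\{1,\lambda/\Lambda\}$ for all $\lambda>0$, and (P1), (P2) hold.*

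*Proof.* The consequences follow from (i), (ii) and Lemma 2.3. We prove (i) in Steps 1–2 and (ii) in Steps 3–4.

**Step 1.** Let $\lambda>\Lambda$. We claim that $|q(0)|\le C_1$ for every $e^{-\lambda t}$-extremal on $[0,T]$ with $q(T)=0$, where $C_1$ does not depend on $T$.

Otherwise there are such extremals with $S_k=\sup_te^{\lambda t}|q_k(t)|\to\infty$. Choose $t_k$ with $e^{\lambda t_k}|q_k(t_k)|\ge S_k/2$. The arcs $\tilde q_k=e^{\lambda t_k}q_k(t_k+\cdot)/S_k$ are co-states of $S_k^{-1}$-extremals, and
$$|\tilde q_k(0)|\ge1/2,\qquad|\tilde q_k(t)|\le e^{-\lambda t},\qquad\tilde q_k(T_k-t_k)=0 .$$
Lemma 3.2 forces $T_k-t_k\to\infty$. Lemma 3.3 then gives $\Lambda\ge\lambda$, a contradiction.

**Step 2.** Put $D=1+\operatorname{diam}U$ and $K=2C_1D+1$. Let $\bar\pi$ be feasible, and let $x_1\in A$ satisfy $|x_1-\bar x(0)|\le r$. Since $\omega_\lambda$ is bounded, we may suppose $r\le1/(2c_A)$.

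Fix an integer $T\ge1$. By (7), the feasible pairs on $[0,T]$, with arbitrary initial points, form a complete metric space for $J^T_\lambda=\int_0^Te^{-\lambda t}g\,dt$. The function $\Phi(\pi)=K|x(0)-x_1|$ is continuous on this space. Ekeland's principle [6] gives a pair $\pi=(x,u)$ that minimizes $\Phi+J_\lambda^T(\cdot,\pi)$ and satisfies
$$\Phi(\pi)+J_\lambda^T(\pi,\bar\pi)\le\Phi(\bar\pi)\le Kr .$$

Suppose $x(0)\ne x_1$, and put $p=(x(0)-x_1)/|x(0)-x_1|$. Theorem 2.1 provides a $q^0De^{-\lambda t}$-extremal with
$$q(T)=0,\qquad q(0)=q^0Kp+m\,\nu(0),\qquad m=\mu(\{0\}).$$
If $m>0$, then $\langle p,\nu(0)\rangle\ge-c_Ar\ge-1/2$ by (4). In all cases,
$$|q(0)|^2\ge\tfrac12\big((q^0K)^2+m^2\big).$$
If $q^0=0$, Lemma 3.2 gives $q\equiv0$ and $\mu((0,T])=0$. Then $m=0$ too, contradicting nontriviality. If $q^0=1$, Step 1 gives $K\le2|q(0)|\le2C_1D$, which is false.

Hence $x(0)=x_1$. Extending $\pi$ feasibly beyond $T$, we get $J_\lambda(\pi,\bar\pi)\le Kr+Ce^{-\lambda T}$. As $T$ is arbitrary, (i) follows.

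**Step 3.** Let $(\bar x,B,q)$ be a critical extremal and $x_0=\bar x(0)$. By Lemma 3.2, $\mu((j,j+1])\le Ce^{-\Lambda j}$.

By Lemma 3.4(ii) and (6), $-q(0)\notin N_A(x_0)$. So some $\xi$ in the polar cone of $N_A(x_0)$ has $\langle q(0),\xi\rangle<0$. Thus there is $c_1>0$ such that, for small $r$, some $x_r\in A$ satisfies
$$|x_r-x_0|\le r,\qquad\langle q(0),x_r-x_0\rangle\le-2c_1r .$$

Fix $r$ and an integer $T$ with $e^{-\Lambda T}\le r^2$. Let $\hat\pi=(\hat x,\hat u)$ approximate $(\bar x,B)$ on $[0,T]$ within $\varepsilon\le1$, as in Lemma 2.2, and extend it feasibly to $[0,\infty)$. Let $\pi=(x,u)$ be any feasible pair starting at $x_r$, and put
$$\Delta=x-\hat x,\qquad g=|\Delta|+|u-\hat u|,\qquad g_j=\int_j^{j+1}g\,dt,\qquad\hat B=d_xf(\hat x,\hat u).$$
We have $f(x,u)=f(\hat x,u)+\hat B\Delta+O(|\Delta|g)$. Together with (4), this gives on $[0,T]$
$$\langle q,\Delta'-B\Delta\rangle\le C|q|\,|\Delta|\,g+\big[H(\hat x,q)-\langle q,\hat x'\rangle\big]+\langle q,(\hat B-B)\Delta\rangle\quad\text{a.e.},$$
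$$\langle\nu,\Delta\rangle\le c_A|x-\bar x|^2+\varepsilon\le C|\Delta|^2+C\varepsilon\quad\mu\text{-a.e.}$$

The last two terms in the first line have integrals at most $C_T\varepsilon$ over $[0,N]$, for all $N\le T$ and uniformly in $\pi$. This follows by integrating by parts, since $H(\bar x,q)=\langle q,\bar x'\rangle$, $q$ has bounded variation, and $\Delta$ is uniformly Lipschitz.

Choose $\varepsilon$ so that all terms of order $\varepsilon$ contribute at most $c_1r$. Then (11) and (7) give

$$c_1r\le Ce^{-\Lambda N}g_N+C\sum_{j<N}e^{-\Lambda j}g_j^2,\qquad N=0,\dots,T, \tag{12}$$

with $C$ independent of $r$, $T$ and $\pi$.

**Step 4.** Let $\Lambda/2\le\lambda\le\Lambda$, $k=\Lambda/\lambda\in[1,2]$ and $J=J_\lambda(\pi,\hat\pi)$. The $g_j$ are bounded, so
$$\sum_je^{-\Lambda j}g_j^2\le C\sum_j(e^{-\lambda j}g_j)^k\le CJ^k .$$
Taking $N=T$ in (12) gives $c_1r\le Cr^2+CJ^k$. Hence $J\ge cr^{\lambda/\Lambda}$ for small $r$.

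Now let $\lambda=\Lambda$. We may suppose $J\le r|\log r|$. For $N\le|\log r|/(2\Lambda)$, the sum in (12) is at most
$$Ce^{\Lambda N}J^2\le Cr^{3/2}|\log r|^2=o(r).$$
So $e^{-\Lambda N}g_N\ge cr$ for all these $N$. Summing over them gives $J\ge cr|\log r|$. □

**Remark 1.** (a) For $\lambda>\Lambda$ and $l\in\mathscr L$, extended to a bounded cost that is Lipschitz on $\mathbb R^n\times U$, the hypotheses of [4, Theorem 4.2] now hold. Every optimal pair starting in $\operatorname{int}A$ therefore satisfies the normal maximum principle, and the sensitivity relation gives $|q(t)|\le Ce^{-\lambda t}$.

(b) Suppose a critical extremal is generated by an ordinary control $\bar u$. Then we can take $\hat\pi=(\bar x,\bar u)$ in Step 3. The lower bounds in (ii) then hold for $V(0,x_r)-V(0,x_0)$ with the single cost $|x-\bar x(t)|+|u-\bar u(t)|$. This cost is time independent when $(\bar x,\bar u)$ is constant.

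## 5. Constraint sets with a prescribed Hölder profile

Write $x=(y,\xi)$, with $y\in\mathbb R$ and $\xi=(w,\zeta)\in\mathbb R\times\mathbb R^{n-2}$, and consider

$$y'=w,\qquad\xi'=u\in[-M,M]^{n-1},\qquad M>0. \tag{13}$$

Then $H(x,q)=q_yw+M\|q_\xi\|_1$. The critical rate of this system can be read from the boundary of $A$.

**Proposition 1.** *Suppose that (13) and $A$ satisfy (H), and let*
$$\Sigma=\{(x,\nu):\ x\in\partial A,\ \nu\in N^1_A(x),\ w=0,\ \nu_\zeta=0\}.$$
*Then $\nu_w\ne0$ on $\Sigma$, and*
$$\Lambda=\max\big(\{0\}\cup\{-\nu_y/\nu_w:(x,\nu)\in\Sigma\}\big).$$
*If $\Lambda>0$, there is a critical extremal with constant state and $u\equiv0$.*

*Proof.* The set $\Sigma$ is compact, and $\nu_w\ne0$ on it by (6). Let $(x,\nu)\in\Sigma$ with $\kappa=-\nu_y/\nu_w>0$. The constant pair $(x,0)$ is an abnormal extremal, with $q(t)=(\nu_we^{-\kappa t},0)$ and $d\mu=e^{-\kappa t}dt$. So $\Lambda\ge\kappa$.

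Conversely, let $\Lambda>0$ and take a critical extremal. By Lemma 3.2, $|q|$ is bounded away from zero on bounded intervals. By Lemma 3.4(ii), both $q(t)$ and $q(t-)$ satisfy

$$q_y\,w(t)+M\|q_\xi\|_1=0. \tag{14}$$

Hence $q_y(t)$ and $q_y(t-)$ are nonzero. If they had opposite signs, (14) would give $w(t)=0$ and $q_\xi(t)=q_\xi(t-)=0$. The jump of $q$ would then be a nonzero normal $\nu$ with $H(x(t),-\nu)=0$, contrary to (6).

So $q_y$ has constant sign, and by (14) $w$ does not change sign. Since $y$ is bounded, $w$ is integrable. Being Lipschitz, $w$ tends to $0$.

Put $S_j=\sup_{t\ge j}e^{\Lambda t}|q(t)|$ and choose $t_j\ge j$ with $e^{\Lambda t_j}|q(t_j)|\ge S_j/2$. Translating by $t_j$, normalizing and applying Lemma 3.3, we obtain a critical extremal with $w\equiv0$. By (14) it has $q_\xi\equiv0$, and (9) becomes
$$\nu_w\,d\mu=q_y\,dt,\qquad\nu_\zeta\,d\mu=0,\qquad dq_y=\nu_y\,d\mu\qquad\text{on }(0,\infty).$$
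Thus $(x,\nu)\in\Sigma$ $\mu$-a.e., $\mu$ is equivalent to Lebesgue measure, and $q_y'=(\nu_y/\nu_w)q_y$. Therefore $\Lambda\le\max_\Sigma(-\nu_y/\nu_w)$. □

For a smooth planar domain, $\Lambda$ is thus the largest slope $dw/dy$ of $\partial A$ on the axis $w=0$, or $0$ if no such slope is positive.

**Theorem 5.1.** *Let $\Lambda_0\ge0$ and $a:(0,\infty)\to(0,1]$. Suppose that $a(\lambda)$ and $\lambda/a(\lambda)$ are nondecreasing, and that $a(\lambda)=\min\{1,\lambda/\Lambda_0\}$ for $\lambda\ge\Lambda_0/2$. Then there is a compact set $A\subset\mathbb R^4$ with $C^2$ boundary such that system (13), with $M=1$, satisfies (H) and has $\Lambda=\Lambda_0$ and $\alpha=a$.*

*Moreover, for the cost $l=|w|+|u|$ and every $\lambda>0$, the supremum of the Hölder exponents $\gamma\le1$ of $V(0,\cdot)$ equals $a(\lambda)$.*

*Proof.* We may use any $M>0$, since the scaling $(x,u)\mapsto(x/M,u/M)$ restores $M=1$. Write $x=(X,z)$ with $X=(y,w,s)$.

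If $\Lambda_0=0$, take $A=\{y^2+(y+w)^2+s^2+z^2\le1\}$. At the boundary points with $\nu_\xi=0$ we have $\nu_yw<0$, so (H) holds for large $M$. The only slope in Proposition 1 is $-2$, so $\Lambda=0$ and Theorem 4.1 applies.

From now on $\Lambda_0>0$. The two monotonicity assumptions imply that $a$ is continuous.

**Step 1: the set.** Enumerate as $(\lambda_i,k_i)_{i\ge1}$ the pairs of rationals with $0<\lambda_i<\Lambda_0/2$ and $k_i>1/a(\lambda_i)$. Then $k_i>2$. Put
$$s_i=\lambda_i/a(\lambda_i),\qquad Q=\{X:\ |w|+\Lambda_0|y|\le\tfrac12,\ 0\le s\le\Lambda_0\}.$$
Let $\theta_0\ge0$ be a smooth function on $\mathbb R^3$ with zero set $Q$. For $i\ge1$, let $\theta_i$ be smooth on $\mathbb R$, zero on $(-\infty,s_i]$ and positive on $(s_i,\infty)$. Take the $\theta_i$ so small that $\sum_{i\geq1}\theta_i$ converges in $C^\infty_{\rm loc}$ and that
$$G(X,\sigma)=\sigma e^{1-1/\sigma^2}+\theta_0(X)\,\sigma+\sum_{i\ge1}\theta_i(s)\,\sigma|\sigma|^{k_i-1}$$
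converges in $C^2_{\rm loc}$. Then $G(X,0)=0$ and $G(X,-1)\le-1$. Also $\partial_\sigma G\ge0$, with equality exactly when $\sigma=0$ and $X\in Q$.

Let $E=\{y^2+(y+w)^2+s^2\le R^2\}$ contain $Q$ in its interior. On $Q$ we have $G(X,-1)+sy-w\le-1/2$. So there is a smooth function $\psi$ on $\mathbb R^3$ that

- is negative in $\operatorname{int}E$;
- equals $G(X,-1)+sy-w$ near $Q$;
- equals $y^2+(y+w)^2+s^2-R^2$ outside a compact subset of $\operatorname{int}E$.

Define
$$h(X,z)=\psi(X)+G(X,z^2-1)-G(X,-1),\qquad A=\{h\le0\}.$$
The function $h$ increases with $|z|$, $h(X,0)=\psi(X)$, and

$$h(X,z)=G(X,z^2-1)+sy-w\qquad\text{for }X\text{ near }Q. \tag{15}$$

The set $A$ is compact, and $A\subset E\times(-Z,Z)$ for some $Z>1$.

We also need slightly larger sets. For a smooth $\chi\ge0$ with compact support in $\operatorname{int}E$, put
$$h^\chi=h+\chi(X)(z^2-Z^2),\qquad A^\chi=\{h^\chi\le0\}.$$
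Then $A\subset A^\chi\subset E\times(-Z,Z)$ and $\partial_zh^\chi=2z(\partial_\sigma G+\chi)$. On $\{h^\chi=0\}$ this derivative vanishes in exactly two cases:

- (a) $z=0$ and $X\in\partial E$; there $\nabla h^\chi=2(2y+w,\ y+w,\ s,\ 0)$;
- (b) $z=\pm1$, $X\in Q$, $\chi(X)=0$ and $w=sy$; there $\nabla h^\chi=(s,-1,y,0)$.

So $\partial A^\chi$ is of class $C^2$. On $\partial A$, the vector $\nabla_\xi h$ vanishes only in case (a) with $w=-y\ne0$, and there $w\,\partial_yh=-2y^2<0$. By compactness we can fix $M\ge(1+\Lambda_0)Z$ with
$$w\,\partial_yh-M\|\nabla_\xi h\|_1<0\quad\text{on }\partial A .$$
Thus (H) holds for $A$, and also for $A^\chi$ when $\|\chi\|_{C^1}$ is small.

In Proposition 1, case (a) contributes the slope $-2$. Case (b) contributes the slope $s$, at points with $y=w=0$. Hence

$$\Lambda(A^\chi)=\max\big(\{0\}\cup\{s\in[0,\Lambda_0]:\chi(0,0,s)=0\}\big). \tag{16}$$

In particular, $\Lambda(A)=\Lambda_0$.

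**Step 2: $\alpha\ge a$.** By Theorem 4.1 we may suppose $\lambda<\Lambda_0/2$. Fix $i$ with $\lambda_i<\lambda$, and put $k=k_i$ and $\kappa=k\lambda_i>s_i$. We shall prove $\omega_\lambda(r)=O(r^{1/k})$. This suffices, because the supremum of $1/k_i$ over these $i$ is $a(\lambda)$.

Choose a small $\chi$, supported in $\operatorname{int}E\cap\{s>s_i\}$, with $\chi(0,0,s)>0$ whenever $\kappa\le s\le\Lambda_0$. By (16), $\Lambda(A^\chi)<\kappa$.

Let $\bar\pi$ be feasible for $A$, and let $x_1\in A$ satisfy $|x_1-\bar x(0)|\le r$. Apply Theorem 4.1(i) to $A$ with any rate above $\Lambda_0$, and keep the resulting pair on $[0,1]$. From time $1$ on, apply it to $A^\chi$ with rate $\kappa$. Using (7), we get a pair $\hat\pi$ whose trajectory $\hat x=(\hat X,\hat z)$ starts at $x_1$, lies in $A$ on $[0,1]$ and in $A^\chi$ always, and satisfies

$$J_\kappa(\hat\pi,\bar\pi)\le Cr,\qquad h(\hat x(t))\le Cre^{\kappa t}. \tag{17}$$

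We restore feasibility by changing only $z$. If $(X,z)\in A^\chi\setminus A$, then $X\in\operatorname{supp}\chi$. There $\theta_i(s)\ge c$ and $h(X,0)\le-c$; since $h(X,z)>0$, also $|z|\ge c$. For $\rho\in[0,1]$, replacing $z$ by $(1-\rho)z$ lowers $z^2$ by at least $c\rho$. All terms of $G$ are monotone in $\sigma$, so the $i$-th term gives

$$h(X,(1-\rho)z)\le h(X,z)-c\rho^k. \tag{18}$$

Put $\rho(t)=Kr^{1/k}e^{\lambda_it}$, with $K$ large, and define $T$ by $\rho(T)=1$. For small $r$ we have $T>1$. Let $\tilde z=(1-\rho)\hat z$. By (17), (18) and the monotonicity of $h$ in $|z|$, we have $(\hat X,\tilde z)\in A$ on $[0,T]$. The control bound also holds there:
$$|\tilde z'|\le(1-\rho)M+\lambda_i\rho Z\le M .$$

It remains to match the initial condition. By symmetry suppose $\hat z(0)\ge0$. Let $z(t)=\hat z(0)-Mt$ until the first time $\tau$ at which $z=\tilde z$. Before that time, $(1-\rho)\hat z<z\le\hat z$, which forces $0<z\le\hat z$. Hence $\tau\le Z/M\le1$ and $(\hat X,z)\in A$ on $[0,\tau]$. Moreover,
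$$\int_0^\tau|z'-\hat z'|\,dt=\hat z(\tau)-z(\tau)\le Z\rho(1).$$

Set $z=\tilde z$ on $[\tau,T]$, and extend $(\hat X,z)$ feasibly after $T$. This gives a feasible pair $\pi$ starting at $x_1$, with
$$J_\lambda(\pi,\hat\pi)\le C\rho(1)+C\int_0^\infty e^{-\lambda t}\rho(t)\,dt\le Cr^{1/k}.$$
By (8) and (17), $J_\lambda(\hat\pi,\bar\pi)\le J_{\lambda_i}(\hat\pi,\bar\pi)\le Cr^{1/k}$ as well. The claim follows.

**Step 3: optimality.** Let $l=|w|+|u|$ and $v=V(0,\cdot)$. The Hölder exponent of $v$ is at least $\alpha(\lambda)$, so it remains to show that it is at most $a(\lambda)$. We may suppose $\lambda<\Lambda_0$.

Put $k=1/a(\lambda)$, so that $k\lambda\le\Lambda_0$, and fix $0<\kappa<s_*<k\lambda$. By (15), for small $r>0$ the points
$$x_*=(0,0,s_*,1),\qquad x_r=(r,s_*r,s_*,1)$$
belong to $A$. Clearly $v(x_*)=0$.

Choose $\eta>0$ such that $X\in Q$, $\kappa<s<k\lambda$ and $|z^2-1|\le1$ on $x_*+2\eta\mathbb B$. If $\theta_i(s)\ne0$ at a point of this ball, then $\lambda_i/a(\lambda_i)<\lambda/a(\lambda)$. Hence $\lambda_i<\lambda$, and so $k_i>k$. Thus $G(X,z^2-1)\ge-C|z-1|^k$ on the ball, and (15) gives

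$$w\ge sy-C|z-1|^k\qquad\text{on }A\cap(x_*+2\eta\mathbb B). \tag{19}$$

Let $|x_r-x_*|\le\eta$, and consider a feasible pair from $x_r$ with cost $J<\eta$. We have $J>0$ because $w(0)\ne0$. Define $T$ by $Je^{\lambda T}=\eta$. Since $|x'|\le l$, we have $|x(t)-x_r|\le Je^{\lambda t}$. So (19) gives
$$y'\ge s(t)\,y-CJ^ke^{k\lambda t}\quad\text{on }[0,T].$$
Integrating, and using $s(t)\ge\kappa$ and $|y(T)|\le2\eta$, we find
$$r\le2\eta e^{-\kappa T}+CJ^k\int_0^Te^{(k\lambda-\kappa)t}dt\le Ce^{-\kappa T}=C(J/\eta)^{\kappa/\lambda}.$$
Therefore $v(x_r)-v(x_*)\ge cr^{\lambda/\kappa}$ for small $r$. Letting $\kappa\uparrow k\lambda$ bounds the exponent of $v$ by $1/k=a(\lambda)$. □

Theorems 4.1 and 5.1 together give the classification.

**Corollary 1.** *A function from $(0,\infty)$ to $(0,1]$ is the Hölder profile of a system satisfying (H) if and only if it satisfies (P1) and (P2) for some $\Lambda\ge0$.*

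**Example 1.** The failure of proportionality is not caused by limited smoothness. Replace the series in $G$ by the single term $\sigma^3$. Then $\partial A$ is of class $C^\infty$. In Step 2 take $k=3$, any $\lambda_i\in(0,\lambda)$, and $\chi>0$ on $Q$. The proof gives
$$\alpha(\lambda)=\max\{1/3,\min\{1,\lambda/\Lambda_0\}\}.$$

Next, replace the series by the function equal to $-\sigma^2$ for $\sigma\le0$ and to $\sigma/4$ for $\sigma\ge0$. Near $\sigma=0$ this is $\max\{-\sigma^2,\sigma/4\}$. So $A^\chi$ is smooth except for edges at $z=\pm1$, where it is given by two $C^\infty$ inequalities with gradients
$$n_1=\big(\nabla_Xh^\chi,\ 2z(\theta_0+\chi)\big),\qquad n_2=n_1+(0,0,0,z/2).$$
No convex combination of $n_1,n_2$ has vanishing $\xi$-component. Hence (4) holds, and $H(x,-n_j)>0$ for large $M$ and small $\chi$.

To check (IPC′) on the edges, note that $\langle n_1,\cdot\rangle$ and $\langle n_2,\cdot\rangle$ have a common minimizer $\tilde v$ in $f(x,U)$. Every minimizer $v$ of either form makes both negative:

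- if $\theta_0+\chi>0$, the two forms have the same minimizers;
- otherwise $n_1=(s,-1,y,0)$, and $\langle n_j,v\rangle\le sw-M/2<0$.

So a velocity that is not strictly inward minimizes neither form, and $\tilde v$ improves both strictly. This is (IPC′).

Formula (16) is unchanged, and (18) holds with $k=2$. Step 3 uses only a lower bound on $G$, which remains valid for $k\le2$. We obtain
$$\alpha(\lambda)=\max\{1/2,\min\{1,\lambda/\Lambda_0\}\}.$$
The range $\lambda\ge\Lambda/2$ in (P2) therefore cannot be enlarged, even for linear dynamics and constraints given locally by two $C^\infty$ inequalities.
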